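# Identifying Individual Dynamics from Cross-Sectional Snapshots without Informative Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population may consist of several subgroups, each following its own differential equation, while every individual is measured only once. Lagemann, Lagemann, Brunton and Mukherjee showed that the dynamics are identifiable if a static context reveals the subgroup, the vector fields are parametric, and the snapshots of each subgroup determine its parameter. We remove the first assumption, allow arbitrary smooth dependence on the state, and replace the third assumption by a theorem. For generic baseline densities, the pooled, unlabelled snapshots on an arbitrarily short time interval determine the minimal number of subgroups and all their vector fields. This holds in every dimension, and it covers time-dependent latent ODEs with an unknown encoder. For generic fields, the snapshots also determine the subgroup densities and the conditional law of each individual's trajectory. Counterexamples show that minimality and both genericity conditions are needed. For autonomous fields we give an explicit rank test.

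## 1 Introduction

Many studies of ageing, disease and cell differentiation observe each unit at a single time. Such data describe how a distribution moves, but one usually wants to know how an individual moves. Heterogeneity makes this harder, because units in the same state at the same time may have different velocities.

The CADENCE framework [1] divides the population into *leaves*, each with its own dynamics. Its main theorem identifies the parameter of each leaf under five assumptions. Context Observability (COA) makes the leaf a function of an observed context. Parametric Restriction (PR) and Manifold Regularity (MRA) confine the dynamics to a finite-dimensional family. Flow Observability (FOA) states that the snapshots of a leaf determine its parameter. The remaining assumption is the division into leaves itself. Thus both the separation of the leaves and the injectivity within a leaf are assumed. The authors single out failure of COA as the main weakness of the approach.

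Later work proves generic nonparametric identifiability for a *single* autonomous diffusion [2]. It uses an equation for the observed density that is linear in the unknown coefficients. With hidden leaves, the density of each leaf is itself unknown, and that argument is unavailable.

**The main idea.** Fine detail in the density of a leaf travels at the velocity of that leaf. To first order, a rival model can only create detail that travels at one of its own velocities or stays at rest. Sard's theorem turns this infinitesimal obstruction into a global statement, valid for almost every baseline and against all rivals at once. Our contributions are:

1. **Identifiability of hidden dynamics.** Pooled snapshots determine the minimal number of leaves and their fields, without COA, MRA, PR or FOA (Theorem 1).
2. **Identifiability of individual forecasts.** For generic fields, the data also determine the leaf densities and the routing, however weak the context is (Theorem 2).
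3. **A test and an estimator.** We give an explicit rank condition for autonomous fields (Proposition 2), and a consistent estimator that uses no leaf assignments (Corollary 2).

| Result | Hidden leaves | Nonparametric in the state | Time-dependent fields | Observability proved |
|---|---|---|---|---|
| Lagemann et al. [1] (ODEs) | ✗ | ✗ | ✓ | ✗ |
| Yu and Li [2] (SDEs) | ✗ | ✓ | ✗ | ✓ |
| **This paper** (ODEs) | ✓ | ✓ | ✓ | ✓ |

## 2 Problem Formulation

**Dynamical model.** Let $\Omega\subset\mathbb R^d$ be open and connected, let $T>0$, and put $\mathcal D=(0,T)\times\Omega$. Smooth means $C^\infty$, and a *field* is a smooth map $[0,T]\times\Omega\to\mathbb R^d$.

A unit has a hidden leaf $\lambda\in\{1,\dots,K\}$, a context $c$ and an initial state $x(0)$. These may depend on one another, and $c$ may be constant. On leaf $k$ the state follows a field $v_k$, which we assume generates diffeomorphisms $\Phi^k_t$ of $\Omega$ for $0\le t\le T$. We observe $(t,x(t),c)$ at one independent time $t$, whose law $\nu$ has support $[0,T]$.

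The *baseline* $\rho_k$ is the density of $\mathbb P(\lambda=k,\ x(0)\in dx)$, so its integral is the proportion of leaf $k$. Its version conditional on the context is $\rho_k(\cdot\mid c)$. Both are assumed smooth in $x$. The leaf density $u_k(t,\cdot)=(\Phi^k_t)_\#\rho_k$ solves

$$X_{v_k}u_k=0,\qquad\text{where}\quad X_vf:=\partial_tf+\operatorname{div}(fv),\tag{1}$$

and so does its conditional version $u_k(\cdot\mid c)$. The *pooled snapshots* are the function $u=\sum_ku_k$.

The forecast for a unit observed at $(t,x,c)$ is the conditional law of its path:

$$s\mapsto\Phi^k_s\big((\Phi^k_t)^{-1}x\big)\quad\text{with probability}\quad\frac{u_k(t,x\mid c)}{\sum_lu_l(t,x\mid c)}.\tag{2}$$

Four obstructions limit what can be proved.

**Proposition 1 (Sources of non-identifiability).**

1. *Let $\Omega=\mathbb R^d$, with bounded fields and positive baselines. Then a one-leaf model with a time-dependent field has the same pooled snapshots.*
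2. *Let $v_k(x)=k(-x_2,x_1)$ on $\mathbb R^2$, for $k=1,2$. If the baselines are radial, a one-leaf autonomous model has the same pooled snapshots.*
3. *For the same two fields and any positive baselines, the pooled snapshots do not determine the leaf proportions.*
4. *Let $d\ge3$, let the fields be autonomous, and suppose that $\rho_1>0$ and that $v_1$ has an orbit that is neither stationary nor periodic. Then an autonomous model with $K+1$ leaves has the same pooled snapshots and a different law of trajectories.*

All proofs are in Appendix A.

## 3 Structural Assumptions and Heterogeneity Model

By Proposition 1(1), the dependence on time must be restricted. Fix any countable list $\mathcal H$ of smooth maps $H:[0,T]\times\Omega\times\mathbb R^{m}\to\mathbb R^d$, where $m$ may vary with $H$. Call a field *admissible* if

$$v(t,x)=H\big(t,x,\theta(x)\big)\quad\text{for some }H\in\mathcal H\text{ and }\theta\in C^\infty(\Omega,\mathbb R^m).$$

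**Assumption 1 (Temporal structure).** *The fields of the model are admissible.*

The function $\theta$ is unrestricted. A single list can contain all of the following.

- **All autonomous fields:** take $H=\theta$.
- **All fields polynomial in time**, with arbitrary smooth coefficients and unknown degree: take $H=\sum_{a\le n}t^a\theta_a$ for each $n$.
- **Latent ODEs with an unknown encoder.** Let $\dot z=h(z,t;w)$ be a smooth parametric family, and let $F:\Omega\to\mathbb R^d$ be any diffeomorphism. The observed field is $DF(x)^{-1}h(F(x),t;w)$. Take $\theta(x)=(F(x),DF(x)^{-1},w)$.

**Assumption 2 (Separation).** *No $v_k$ vanishes on a nonempty open subset of $\mathcal D$. For $k\ne l$, the difference $v_k-v_l$ has no zero of infinite order in $\mathcal D$.*

Any distinct nonzero real analytic fields satisfy this assumption, and it is invariant under a change of state coordinates. The fields may cross or share equilibria.

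Proposition 1(2) forces us to exclude some baselines. Write $j^r_xf$ for the $r$-jet of $f$ at $x$, identified with its Taylor polynomial.

**Definition.** A subset of $C^\infty(\Omega,\mathbb R^m)$ is *thin* if it lies in a countable union of sets $\{f:j^r_xf\in C\}$, with each $C$ compact and Lebesgue-null. It is *thin of order $r$* if one value of $r$ suffices.

Thin sets are meagre, because taking a jet is a continuous open map. They also have probability zero under any random function whose jets have densities. An example is $\rho^0(1+\varepsilon\tanh G)$, where $\rho^0$ is any smooth positive density, $0<\varepsilon<1$, and $G$ is a Gaussian process with covariance $e^{-|x-y|^2}$.

Finally, Proposition 1(3) reflects an ambiguity that can remain when the fields are known.

**Definition.** A *silent redistribution* for $v_1,\dots,v_K$ is a nonzero tuple of smooth functions $g_k$ on $\mathcal D$ with $X_{v_k}g_k=0$ and $\sum_kg_k=0$.

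## 4 Training Objective

For each $L$, let $\mathcal K_L$ be a class of $L$-leaf models satisfying Assumption 1. Assume it is compact for locally uniform convergence of the functions $(v_k,u_k)$ on $[0,T]\times\Omega$. A model $M$ gives the law $P_M=u(t,x)\,dx\,\nu(dt)$.

Let $P_n$ be the empirical law of $n$ independent observations $(t_i,x_i)$. Let MMD be the maximum mean discrepancy for the kernel $e^{-|p-p'|^2}$ on $\mathbb R^{1+d}$. Define

$$\hat K=\min\Big\{L:\min_{M\in\mathcal K_L}\operatorname{MMD}(P_M,P_n)\le n^{-1/4}\Big\},\qquad \hat M\in\operatorname*{arg\,min}_{M\in\mathcal K_{\hat K}}\operatorname{MMD}(P_M,P_n).\tag{3}$$

The use of MMD follows [1], whose consistency result requires consistently estimated leaf assignments. Objective (3) uses only the pooled data.

## 5 Theoretical Analysis

We identify the fields first, and then the populations they carry.

**Theorem 1 (Identifiability of hidden dynamics).** *Fix $\mathcal H$. For every field $v$ that generates a flow and has nowhere dense zero set, there is a thin set $\mathcal B(v)\subset C^\infty(\Omega)$, invariant under positive scaling, such that the following holds.*

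*Consider a $K$-leaf model satisfying Assumptions 1 and 2, with $\rho_k\notin\mathcal B(v_k)$ for every $k$. Suppose a model with admissible fields $\tilde v_1,\dots,\tilde v_L$ has the same pooled snapshots. Then:*

1. *$\{v_1(p),\dots,v_K(p)\}\subset\{\tilde v_1(p),\dots,\tilde v_L(p)\}$ at every $p\in\mathcal D$, and $L\ge K$.*
2. *If $L=K$, there is one permutation $\sigma$ with $\tilde v_{\sigma(k)}=v_k$ on all of $\mathcal D$, for every $k$.*

The rival model need not be generic, separated or close to the truth. The condition on a leaf involves neither its proportion nor the other leaves. By Proposition 1(4), a rival with $L=K+1$ can contain a spurious leaf.

*Key mechanism.* Suppose a rival reproduces a generic leaf without using its velocity. By Sard's theorem, it can then reproduce every first-order perturbation of that leaf, at the level of finite jets. We construct a differential operator that annihilates all first-order perturbations of the rival, but not all those of the leaf.

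**Theorem 2 (Identifiability of routing and forecasts).**

1. *In Theorem 1(2), relabel so that $\sigma$ is the identity, and suppose the fields have no silent redistribution. Then $\tilde\rho_k=\rho_k$ for all $k$. If the two models give the same law of $(t,x(t),c)$, then also $\tilde\rho_k(\cdot\mid c)=\rho_k(\cdot\mid c)$ for almost every $c$. Hence the router $\mathbb P(\lambda=k\mid c)$ and the forecast (2) are identified.*
2. *There is an integer $r_0=r_0(d,K)$ with the following property. For any fields $v^0_1,\dots,v^0_K$, and all $\beta\in C^\infty(\Omega,\mathbb R^{dK})$ outside a thin set of order $r_0$, the fields $v^0_k(t,x)+\beta_k(x)$ have no silent redistribution.*

*Implication.* Suppose the two models in part 1 are latent ODEs with encoders $F$ and $\tilde F$. Their observed fields agree, so $\tilde F\circ F^{-1}$ conjugates all their latent fields. If both encoders send the data law to a standard Gaussian, this map preserves that Gaussian. This is the conclusion of the composition theorem of [1], now with hidden leaves and probabilistic routing.

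If the fields or the encoder also depend on $c$, the theorems can be applied conditionally on $c$. COA then corresponds to having one leaf for each context.

**Corollary 1 (Neural latent dynamics).** *Let $h^0(z,t)$ be real analytic and globally Lipschitz, and consider the latent fields*

$$h_k(z,t)=h^0(z,t)+\sum_{i=1}^{W}A_{ki}\tanh(a_i\cdot z+b_i),\qquad W\ge\binom{r_0+d}{d}.$$

*Let $\mathcal H$ contain this family with an unknown encoder. For Lebesgue-almost all weights, every smooth encoder, and all baselines outside thin sets, the conclusions of Theorems 1 and 2(1) hold.*

For autonomous fields, there is a sufficient condition that can be checked by differentiation alone. Put $\mathcal L_v\rho=-\operatorname{div}(\rho v)$.

**Proposition 2 (Rank test).** *Let $v_1,\dots,v_K$ be autonomous and satisfy Assumption 2. Put $r=d(2K^2-K-1)+1$. Suppose that, for each $k$,*

$$\dim\operatorname{span}\{j^r_x(\mathcal L_{v_k}^n\rho_k):n\ge0\}=\binom{r+d}{d}\quad\text{for a dense set of }x.\tag{4}$$

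*Let an autonomous model with at most $K$ leaves have the same pooled snapshots along a sequence of positive times tending to $0$. Then it has $K$ leaves and the same fields, up to permutation.*

*Condition (4) holds for $\rho_k$ outside a thin set. If $v_k$ and $\rho_k$ are analytic, it suffices to check it at one point.*

**Corollary 2 (Consistency without leaf assignments).** *Suppose the true model lies in $\mathcal K_K$, satisfies the hypotheses of Theorem 1, and has no silent redistribution. Then $\mathbb P(\hat K=K)\to1$, and $\hat M$ converges in probability to the true model, up to permutation.*

## 6 Related Work

**Single populations.** Guan et al. [5] characterize identifiability for linear SDEs. Botvinick-Greenhouse and Yang [4] recover a map or a field from its action on more than $2d+1$ generic densities. Nguyen and Malysheva [3] give a score-rank condition for one autonomous drift, and discuss the obstruction in Proposition 1(1). The closest generic result is that of Yu and Li [2], who identify one autonomous drift and diffusion for a comeagre set of initial densities. They also impose jet conditions at a countable dense set of points. For $K=1$, condition (4) is a deterministic analogue of their nondegeneracy condition. Our results concern ODEs and do not contain their theorem on diffusions.

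**Hidden subpopulations.** Elvander and Haasler [6] pose the joint separation and identification problem for parametric discrete-time systems. They give an optimal transport algorithm with convergence to a local optimum. In computer vision, Shizawa and Mase [7] separate transparent layers with locally constant velocities by multiplying their transport operators. Our elimination step extends that idea to operators that do not commute. We know of no earlier identifiability theorem for hidden mixtures of nonparametric flows observed through their marginals.

**Mathematical tools.** Lemma 1 is a smooth local form of Ore's common-multiple construction [8]. Lemma 2 is a consequence of Sard's theorem [12]. Generic identifiability by dimension counting is familiar for parametric systems, for example from Sontag [11]. Silent redistributions are close to abelian relations in web geometry. The proof of Proposition 2 adapts the count behind Bol's rank bound [9]. It also uses the action of a symmetry on such relations, as do Marín, Pereira and Pirio [10].

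## 7 Discussion and Limitations

An informative context sharpens an individual forecast, since it concentrates the probabilities in (2). Generically, it is not needed to identify either those probabilities or the possible paths.

**Limitations.** We assume smooth deterministic dynamics and finitely many leaves per context. The excluded baselines can include natural symmetric examples, whereas [1] covers any baseline for which its assumptions happen to hold. As in [1], the main theorems use observation times that fill an interval. The results are theoretical, and we prove no convergence rate. The proofs use high derivatives, so estimation may be poorly conditioned.

**Future directions.** We leave open the minimax cost of hiding the leaves, and whether finitely many observation times suffice.

## References

1. C. Lagemann, K. Lagemann, S. L. Brunton, S. Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470, 2026.
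2. P. Yu, Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.
3. N. D. Nguyen, V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
4. J. Botvinick-Greenhouse, Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.
5. V. Guan et al. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729, 2024.
6. F. Elvander, I. Haasler. Mixtures of ensembles: system separation and identification via optimal transport. arXiv:2503.13362, 2025.
7. M. Shizawa, K. Mase. Simultaneous multiple optical flow estimation. *Proc. ICPR*, 1990.
8. O. Ore. Theory of non-commutative polynomials. *Ann. of Math.* 34, 1933.
9. J. V. Pereira, L. Pirio. An invitation to web geometry. arXiv:1107.0595, 2011.
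10. D. Marín, J. V. Pereira, L. Pirio. On planar webs with infinitesimal automorphisms. arXiv:math/0605066, 2006.
11. E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
12. A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48, 1942.
13. B. K. Sriperumbudur et al. Hilbert space embeddings and metrics on probability measures. *J. Mach. Learn. Res.* 11, 2010.

## Appendix A. Proofs of Theoretical Results

### A.1 Proof of Proposition 1

(1) The field $\bar v=\sum_ku_kv_k/u$ is smooth and bounded, and $X_{\bar v}u=0$.

(2) The pooled density is radial and constant in time, so $X_{v_1}u=0$.

(3) Let $m\ge0$ be a nonzero, smooth, compactly supported radial function. Both flows preserve it. For small $\varepsilon>0$, replace the baselines by $\rho_1-\varepsilon m$ and $\rho_2+\varepsilon m$.

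(4) A compact segment of the given orbit is an embedded arc. Flowing a small transversal ball $B\subset\mathbb R^{d-1}$ along it gives coordinates $(s,y)\in(-1,T+1)\times B$ in which $v_1=\partial_s$. In these coordinates, define a density and a field by

$$m(t,s,y)=a(s-t)\,b(|y|^2),\qquad\zeta=\chi(s,|y|^2)\,(y_1\partial_{y_2}-y_2\partial_{y_1}).$$

Here $a\ge0$ is a bump supported in $[-\frac12,\frac12]$, the bump $b(|y|^2)\ge0$ has compact support in $B$, and $\zeta$ has compact support in the chart. Extend both by zero. Then $X_{v_1}m=0$ and $\operatorname{div}(m\zeta)=0$, so $X_{v_1+\zeta}m=0$.

For small $\varepsilon>0$, remove $\varepsilon m$ from leaf 1 and assign it to a new leaf with field $v_1+\zeta$. The pooled snapshots are unchanged. Choose $\chi$ so that $v_1+\zeta$ differs from every $v_k$ at some point where $m>0$. Then the law of trajectories changes. ∎

### A.2 Two Lemmas

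An *operator* is a scalar linear differential operator with smooth coefficients on an open subset of $\mathbb R^{1+d}$. For a nowhere vanishing vector field $Y$, call an operator *$Y$-monic* if it equals $Y^n+\sum_{i<n}a_iY^i$ for some $n\ge0$ and smooth functions $a_i$.

Given finitely many such vector fields $Y_i$, let $\mathcal S$ consist of all finite products of operators that are each monic in some $Y_i$. Let $Q\in\mathcal S$ have order $q$, and let $n_i$ be the total order of its $Y_i$-monic factors. If $\ell$ is affine with $\ell(p_0)=0$, then

$$f=\ell^q+O(|p-p_0|^{q+1})\quad\Longrightarrow\quad Qf(p_0)=q!\prod_i\big(Y_i\ell(p_0)\big)^{n_i}\tag{5}$$

for smooth $f$, because only the principal part of $Q$ contributes.

**Lemma 1 (Common multiples).** *Let $Q_1,\dots,Q_N\in\mathcal S$ and operators $P_1,\dots,P_N$ be given on a nonempty open set $U$. On some nonempty open subset of $U$, there are $Q\in\mathcal S$ and operators $R_j$ with*

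$$QP_j=R_jQ_j\qquad(1\le j\le N).$$

*The orders of $Q$ and $R_j$ are bounded in terms of $d$, $N$ and the orders of the given operators.*

*Proof.* First let $N=1$, let $P=P_1$ have order $q$, and let $Q_1=A$ be $Y$-monic of order $n$. The case $n=0$ is trivial. Otherwise shrink $U$ and choose coordinates $(s,y)$ with $Y=\partial_s$.

For $l\ge n$ we have

$$c\,\partial_y^\alpha\partial_s^l=c\,\partial_y^\alpha\partial_s^{l-n}A+c\,\partial_y^\alpha\partial_s^{l-n}(\partial_s^n-A).$$

The last operator has order less than $l$ in $s$ and at most $|\alpha|$ in $y$. Each $\partial_s^iP$ has order at most $q$ in $y$. Repeating this division therefore gives

$$\partial_s^iP=T_iA+E_i,\qquad E_i=\sum_{|\alpha|\le q,\ l<n}e_{i\alpha l}\,\partial_y^\alpha\partial_s^l,$$

where $T_i$ has order at most $i+q$.

The coefficient vector $e_i$ is a smooth map into $\mathbb R^D$, where $D=n\binom{q+d}{d}$ does not depend on $i$. Let $n'\le D$ be the least integer for which $e_0,\dots,e_{n'}$ are linearly dependent at every point. By minimality, $e_0,\dots,e_{n'-1}$ are independent on some nonempty open set. There $e_{n'}+\sum_{i<n'}a_ie_i=0$ with smooth $a_i$. Hence

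$$\Big(\partial_s^{n'}+\sum_{i<n'}a_i\partial_s^i\Big)P=\Big(T_{n'}+\sum_{i<n'}a_iT_i\Big)A,$$

as required.

Next let $Q_1=A_1\cdots A_e$, with monic factors of positive order. Shrinking the open set at each step, find monic $A'_i$ with $A'_eP=P^{(1)}A_e$, then $A'_{e-1}P^{(1)}=P^{(2)}A_{e-1}$, and so on. This gives $A'_1\cdots A'_eP=P^{(e)}Q_1$.

Finally, suppose $Q$ works for the first $N-1$ pairs. The case just proved gives $Q'\in\mathcal S$ with $Q'(QP_N)=R_NQ_N$. Then $Q'Q$ works for all $N$ pairs. The number of steps and the order at each step are bounded as claimed. ∎

We use Sard's theorem in this form: for a smooth map from a manifold to a Euclidean space, the image of the points where the differential is not surjective is Lebesgue-null [12].

**Lemma 2 (Lifting perturbations).** *Let $E,F,G$ be finite-dimensional real vector spaces, and let $\Gamma:E\times F\to G$ be smooth. There is a countable union $B\subset E$ of compact null sets with the following property. If $a\notin B$ and $\Gamma(a,b)=0$, then for every $\dot a\in E$ there is $\dot b\in F$ with $D\Gamma(a,b)(\dot a,\dot b)=0$.*

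*Proof.* The lifting property fails exactly on the union, over $s\ge1$, of

$$Z_s=\{\Gamma=0,\ \operatorname{rank}D\Gamma=s,\ \operatorname{rank}D_b\Gamma<s\}.$$

Each $Z_s$ is locally closed, hence $\sigma$-compact. It suffices to show that its projection to $E$ is null.

Near a point of $Z_s$, choose $s$ components of $\Gamma$ with independent differentials. Their common zero set is a manifold $\Sigma$ that locally contains $Z_s$. At each point of $Z_s\cap\Sigma$, we have $\ker D\Gamma\subset T\Sigma$, and the dimensions agree. So the two spaces are equal, and the projection $\Sigma\to E$ has a non-surjective differential there. Sard's theorem and a countable cover finish the proof. ∎

Below, $Z$ is a fixed countable dense subset of $\mathcal D$.

### A.3 Proof of Theorem 1

**Lemma 3 (A generic leaf cannot be imitated).** *Let $v$ generate a flow $\Phi_t$ and have nowhere dense zero set. For $\rho$ outside a thin set, the function $u^\rho(t,\cdot)=(\Phi_t)_\#\rho$ has the following property. Suppose that on $\mathcal D$*

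$$u^\rho=\sum_{j=1}^Ng_j,\qquad X_{b_j}g_j=0,\tag{6}$$

*with admissible fields $b_j$ and smooth functions $g_j$ of any sign. Then $v(p)\in\{b_1(p),\dots,b_N(p)\}$ for every $p\in\mathcal D$.*

*Proof.* **Step 1 (The exceptional set).** Fix $p_0=(t_0,x_0)\in Z$, integers $r,N\ge1$, and $H_1,\dots,H_N\in\mathcal H$. Put $y_0=\Phi_{t_0}^{-1}x_0$. The formula

$$u^\rho(t,x)=\rho(\Phi_t^{-1}x)\det D\Phi_t^{-1}(x)$$

shows that $j^r_{p_0}u^\rho=S(j^r_{y_0}\rho)$ for a linear map $S$.

Let $E$ be the space of scalar $r$-jets at $y_0$. Let $F$ be the space of tuples $(g_j,\theta_j)_{j\le N}$ of polynomials of degree at most $r$. Here $g_j$ depends on $(t,x)$, while $\theta_j$ is vector-valued and depends only on $x$. Define the smooth map

$$\Gamma(a;g,\theta)=\Big(\sum_jg_j-Sa,\ \big(j^{r-1}_{p_0}X_{H_j(\cdot,\theta_j)}g_j\big)_{j\le N}\Big).$$

Exclude every $\rho$ for which $j^r_{y_0}\rho$ lies in the set given by Lemma 2. There are countably many choices of $(p_0,r,N,H_1,\dots,H_N)$, so the union of the excluded sets is thin. It depends only on $v$ and $\mathcal H$.

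Now suppose $\rho$ is not excluded, (6) holds, and the conclusion fails at some point. Then there is a nonempty open set $U$ at every point of which $v\ne0$ and $v\ne b_j$ for all $j$. Write $b_j=H_j(t,x,\theta_j(x))$.

**Step 2 (Eliminating the rival).** The linearization of $X_{b_j}g_j$, in the direction $(f_j,\eta_j)$ of $(g_j,\theta_j)$, is

$$\mathcal E_j=X_{b_j}f_j+\sum_aB_{ja}\eta_{ja},\qquad B_{ja}\varphi:=\operatorname{div}\big(\varphi\,g_j\,\partial_{\theta_a}H_j(t,x,\theta_j(x))\big).$$

Form $\mathcal S$ from $Y_0=\partial_t$ and $Y_j=\partial_t+b_j\cdot\nabla$. Note that $X_{b_j}=Y_j+\operatorname{div}b_j$ is $Y_j$-monic.

By Lemma 1, after shrinking $U$ there is $A\in\mathcal S$ with $AB_{ja}=B'_{ja}\partial_t$ for all $j,a$. So $AB_{ja}$ annihilates every function of $x$ alone. By Lemma 1 again, after shrinking further there is $Q\in\mathcal S$ with $Q=R_jAX_{b_j}$ for all $j$. Thus, for all smooth $f_j(t,x)$ and $\eta_j(x)$,

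$$Q\sum_jf_j=\sum_jR_jA\,\mathcal E_j\quad\text{on }U.\tag{7}$$

Let $q$ be the order of $Q$. Choose $p_0=(t_0,x_0)\in Z\cap U$, and choose $r$ larger than $q$ and the orders of all $R_jA$.

**Step 3 (A perturbation of the true leaf).** Choose $\xi\in\mathbb R^d$ that is orthogonal to none of the nonzero vectors $v(p_0)$ and $b_j(p_0)-v(p_0)$. Let $f$ solve $X_vf=0$ with $f(t_0,x)=(\xi\cdot(x-x_0))^q$. The change of variables formula gives

$$f=\ell^q+O(|p-p_0|^{q+1}),\qquad\ell=\xi\cdot\big(x-x_0-(t-t_0)v(p_0)\big).$$

We have $Y_0\ell=-\xi\cdot v(p_0)\ne0$ and $Y_j\ell(p_0)=\xi\cdot(b_j-v)(p_0)\ne0$. By (5), $Qf(p_0)\ne0$.

**Step 4 (Contradiction).** By (6), the $r$-jets of $\rho$, $g_j$ and $\theta_j$ form a zero of the map $\Gamma$ for this choice of $p_0$ and $r$. Apply Lemma 2 with $\dot a=j^r_{y_0}f(0,\cdot)$, for which $S\dot a=j^r_{p_0}f$. We obtain polynomials $f_j(t,x)$ and $\eta_j(x)$ with

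$$j^r_{p_0}\Big(\sum_jf_j-f\Big)=0,\qquad j^{r-1}_{p_0}\mathcal E_j=0.$$

Here we used that $j^{r-1}_{p_0}\mathcal E_j$ depends on $g_j$ and $\theta_j$ only through their $r$-jets. Evaluating (7) at $p_0$ now gives $Qf(p_0)=0$, contradicting Step 3. ∎

**Proof of the theorem.** Let $\mathcal B(v)$ be the set of $\rho$ for which the property in Lemma 3 fails. It is thin. It is invariant under positive scaling because (6) is linear in the densities.

By Assumption 2, the values $v_1(p),\dots,v_K(p)$ are pairwise distinct on an open dense set $G\subset\mathcal D$. Equality of the pooled snapshots gives

$$u_k=\sum_j\tilde u_j-\sum_{l\ne k}u_l.$$

By Lemma 3, $v_k(p)$ is one of the $\tilde v_j(p)$ for every $p\in G$. Hence $L\ge K$, and the inclusion extends to $\mathcal D$ by continuity. This proves part 1.

Let $L=K$. For a permutation $\sigma$, let $C_\sigma$ be the set of points of $\mathcal D$ where every $\tilde v_{\sigma(k)}-v_k$ vanishes to infinite order. These sets are closed.

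On $G$, the permutation matching the two lists of values is unique, and it is locally constant by continuity. So the finitely many sets $C_\sigma$ cover $G$, and therefore cover $\mathcal D$. They are disjoint, since a point in two of them would be a zero of infinite order of some $v_k-v_l$ with $k\neq l$. As $\mathcal D$ is connected, one $C_\sigma$ equals $\mathcal D$. ∎

### A.4 Proof of Theorem 2

**Part 1.** The functions $g_k=\tilde u_k-u_k$ satisfy $X_{v_k}g_k=0$ and $\sum_kg_k=0$. Hence they vanish.

Now suppose the laws of $(t,x(t),c)$ agree. For almost every $c$, the functions $\sum_ku_k(\cdot\mid c)$ and $\sum_k\tilde u_k(\cdot\mid c)$ agree almost everywhere with respect to $\nu\otimes dx$. They are continuous and this measure has full support, so they agree everywhere. Apply the same argument to the conditional densities. The router is $\int\rho_k(x\mid c)\,dx$, and the forecast is given by (2).

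**Part 2.** The case $K=1$ is trivial, so let $K\ge2$. Choose $r=r_0(d,K)$ larger than the order bound in Lemma 1 for $K-1$ pairs of first-order operators.

**Step 1 (The exceptional set).** For $p_0=(t_0,x_0)\in Z$, consider the smooth map

$$\Gamma(\beta;g)=\Big(\sum_kg_k,\ \big(j^{r-1}_{p_0}X_{v^0_k+\beta_k}g_k\big)_{k\le K}\Big)$$

on polynomials $\beta_k(x)$ and $g_k(t,x)$ of degree at most $r$. Exclude a smooth $\beta$ if $j^r_{x_0}\beta$ lies in the set given by Lemma 2, or if $v_k^0(p_0)+\beta_k(x_0)=0$ for some $k$. The union over $p_0\in Z$ is thin of order $r$.

Suppose $\beta$ is not excluded, but the fields $v_k=v_k^0+\beta_k$ have a silent redistribution $g$. After relabelling, $g_1$ has no zero on some nonempty open set $U$.

**Step 2 (Elimination).** Form $\mathcal S$ from $Y_k=\partial_t+v_k\cdot\nabla$ for $k\ge2$. By Lemma 1, after shrinking $U$ there is $Q\in\mathcal S$ with

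$$QX_{v_1}=R_kX_{v_k}\qquad(k\ge2).$$

The order $q$ of $Q$ and the orders of the $R_k$ are less than $r$. For any smooth vector field $\eta$, and any smooth $f_k$ with $\sum_kf_k=0$, it follows that

$$Q\operatorname{div}(g_1\eta)=Q\big(X_{v_1}f_1+\operatorname{div}(g_1\eta)\big)+\sum_{k\ge2}R_kX_{v_k}f_k.\tag{8}$$

**Step 3 (Contradiction).** Choose $p_0=(t_0,x_0)\in Z\cap U$, and choose $\xi$ with $\xi\cdot v_k(p_0)\ne0$ for all $k$. Put $\eta(x)=(\xi\cdot(x-x_0))^{q+1}\xi$. By (5),

$$Q\operatorname{div}(g_1\eta)(p_0)=(q+1)!\,|\xi|^2g_1(p_0)\prod_{k\ge2}\big(\xi\cdot v_k(p_0)\big)^{n_k}\ne0.$$

On the other hand, apply Lemma 2 in the direction $\dot\beta=(\eta,0,\dots,0)$. It gives polynomials $f_k$ with sum zero such that $X_{v_1}f_1+\operatorname{div}(g_1\eta)$ and all $X_{v_k}f_k$ with $k\ge2$ have zero $(r-1)$-jet at $p_0$. So the right side of (8) vanishes at $p_0$, a contradiction. ∎

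### A.5 Proof of Corollary 1

Fix $z_0\in\mathbb R^d$. We claim that the $r_0$-jets at $z_0$ of the functions $\tanh(a\cdot z+b)$ span the jet space. Suppose a functional $f\mapsto P(\partial)f(z_0)$ annihilates them all, and let $P_s$ be the homogeneous parts of $P$. Then

$$\sum_sP_s(a)\tanh^{(s)}(a\cdot z_0+b)=0\quad\text{for all }a,b.$$

The function $\tanh^{(s)}$ is a polynomial of degree $s+1$ in $\tanh$, so these derivatives are linearly independent. Hence $P=0$.

Some maximal minor of the jets of the $W$ features is therefore a nonzero analytic function of the hidden weights. For almost all hidden weights, the linear map from $(A_{ki})$ to the $r_0$-jet of $(h_k-h^0)_{k\le K}$ is onto at each point of any prescribed countable set. By Theorem 2(2) and Fubini's theorem, almost all weights give no silent redistribution.

Almost all weights also give distinct nonzero analytic fields, so Assumption 2 holds. Both properties are invariant under the encoder, since it transforms all densities by the same Jacobian factor. Theorems 1 and 2(1) now apply. ∎

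### A.6 Proof of Proposition 2

**Step 1 (A relation).** For each $x$, the difference of the two pooled densities vanishes along a sequence of positive times tending to $0$. So all its time derivatives vanish at $t=0$:

$$\sum_k\mathcal L_{v_k}^n\rho_k=\sum_j\mathcal L_{\tilde v_j}^n\tilde\rho_j\qquad(n\ge0).$$

Suppose some true field, say $v_1$, differs from every $\tilde v_j$ at some point. By Assumption 2, it differs from all the other fields of both models throughout some nonempty open set $V$. Shrink $V$ so that any two fields are either identical or nowhere equal on it.

Merge identical fields and absorb signs. We obtain $N\le2K$ pointwise distinct fields $b_i$ and functions $\gamma_i$ on $V$ with

$$b_1=v_1,\qquad\gamma_1=\rho_1,\qquad\sum_{i=1}^N\mathcal L_{b_i}^n\gamma_i=0\quad(n\ge0).$$

Choose a point of $V$ where the rank in (4) is full for $k=1$, and translate it to the origin.

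**Step 2 (Lower bound).** Let $\mathcal V$ be the space of tuples $(f_i)$ of formal power series in $(t,x)$ with $X_{b_i}f_i=0$ and $\sum_if_i=0$. For each $n$, it contains the tuple $f_i=\sum_{s\ge0}\frac{t^s}{s!}\mathcal L_{b_i}^{s+n}\gamma_i$. Restricting the first entry to $t=0$ and using (4) gives

$$\dim j^r\mathcal V\ge\binom{r+d}{d}.$$

**Step 3 (Upper bound).** Put $D_i=\partial_t+b_i(0)\cdot\nabla$. Let $\mathcal W$ be the space of tuples $(\varphi_i)$ of polynomials of degree at most $r$ with $D_i\varphi_i=0$ and $\sum_i\varphi_i=0$. The lowest-degree homogeneous part of a tuple in $\mathcal V$ satisfies these equations. Filtering $\mathcal V$ by order of vanishing therefore gives $\dim j^r\mathcal V\le\dim\mathcal W$.

Consider the tuples in $\mathcal W$ with $\varphi_1=\dots=\varphi_{i-1}=0$. Then $\varphi_i=\psi(x-tb_i(0))$ for a polynomial $\psi$ of degree at most $r$. Applying $\prod_{j>i}D_j$ to the sum gives

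$$\prod_{j>i}\big((b_j(0)-b_i(0))\cdot\nabla\big)\,\psi=0.$$

On polynomials of degree at most $r$ in $d$ variables, a nonzero directional derivative has a kernel of dimension $\binom{r+d-1}{d-1}$. So $\psi$ lies in a space of dimension at most $(N-i)\binom{r+d-1}{d-1}$. Summing over $i$ yields

$$\dim\mathcal W\le\binom N2\binom{r+d-1}{d-1}.$$

The two bounds imply $(r+d)/d\le\binom{2K}{2}$. But our choice of $r$ gives $(r+d)/d=\binom{2K}{2}+1/d$. This contradiction proves the inclusion in Theorem 1(1). The connectedness argument of A.3 then gives $L=K$ and a single permutation.

**Step 4 (Genericity).** Put $D=\binom{r+d}{d}$, and fix $x$ with $v_k(x)\ne0$. The determinant of the vectors $j^r_x\mathcal L_{v_k}^n\rho$, for $0\le n<D$, is a polynomial in a finite jet of $\rho$. We show that this polynomial is nonzero.

Choose coordinates $y$ centred at $x$ in which $v_k=\partial_{y_1}$. The corresponding change of densities is invertible on jets and turns $\mathcal L_{v_k}$ into $-\partial_{y_1}$. Choose $m_1,\dots,m_D\in\mathbb R^d$ with distinct first coordinates, such that $(m_a^\alpha)_{|\alpha|\le r,\,a\le D}$ is invertible. For $\rho=\sum_ae^{m_a\cdot y}$, the matrix in question has entries

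$$\sum_am_a^\alpha(-m_{a,1})^n.$$

It is the product of that invertible matrix and a Vandermonde matrix, so it is invertible.

The zero set of a nonzero polynomial is closed and null. Taking a countable dense set of such points $x$ proves thinness. In the analytic case, a minor that is nonzero at one point is nonzero on a dense set. ∎

### A.7 Proof of Corollary 2

Gaussian MMD is a metric on probability measures [13], and it is bounded by a constant times total variation. By Scheffé's lemma, $M\mapsto P_M$ is therefore continuous in MMD on each $\mathcal K_L$.

Let $P$ be the true law. Independence gives $\mathbb E\operatorname{MMD}^2(P_n,P)\le1/n$. Thus $\operatorname{MMD}(P_n,P)\le n^{-1/4}$ with probability at least $1-n^{-1/2}$. On this event,

$$\hat K\le K,\qquad\operatorname{MMD}(P_{\hat M},P)\le2n^{-1/4}.$$

Let $O\subset\mathcal K_K$ be an open neighbourhood of the permutations of the true model that lie in $\mathcal K_K$. The set $\mathcal K_1\cup\dots\cup\mathcal K_{K-1}\cup(\mathcal K_K\setminus O)$ is compact. By Theorems 1 and 2(1), none of its members has law $P$, so their laws stay a positive MMD distance from $P$. For large $n$, the event above therefore forces $\hat K=K$ and $\hat M\in O$. ∎
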